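\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{itheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Block Stability for MAP Inference Without Dual Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LSV19} proved that the pairwise LP relaxation of a Potts model is persistent on any block that is stable after its boundary costs are shifted by an optimal dual solution. This hypothesis refers to a solution of the very LP whose behavior it should explain. We prove a more general theorem in which the dual variables can be dropped altogether. If the MAP labels of a block survive lowering the weights inside it by up to a factor of two and lowering all other weights arbitrarily, then every LP solution takes those labels on the block. The earlier theorems for stable instances, expansion-stable instances and stable blocks are special cases. Our ranges of perturbation are optimal. The factor two cannot be reduced, and no finite factor suffices on the boundary of the block or outside it. Finally, unless $\mathrm{P}=\mathrm{NP}$, no efficient partial optimality method covers all the blocks that our theorem covers.
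\end{abstract}

\section{INTRODUCTION}

Worst-case guarantees often say little about how inference algorithms behave on real data. One way to obtain better predictions is to identify a property of the input that forces an algorithm to succeed. Perturbation stability \citep{BL12} is such a property: it asks that the optimal solution be insensitive to errors in the parameters of the model.

We study MAP inference in ferromagnetic Potts models, a standard formulation of stereo vision and segmentation. The problem is NP-hard. On vision benchmarks, however, its pairwise LP relaxation is typically integral and correct at almost every vertex, a phenomenon called \emph{persistency}. A long line of work gives algorithms that certify parts of a MAP solution \citep{Kov03,She14,Swo16,SSS18}. Our question is which properties of an instance cause the LP to be persistent.

\citet{LSV18} showed that the LP is exact if the MAP solution survives lowering any weights by up to a factor of two. \citet{LRSV21} showed that it is enough to compare the solution with its expansion moves. A single unstable vertex violates either hypothesis. To handle partly stable instances, \citet{LSV19} introduced block stability. They cut a block out of the instance and require it to be stable under additive changes to its boundary costs, whose size is read off an optimal solution of the LP dual.

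The dual solution limits what that theorem can explain. Its hypothesis cannot be stated until the LP has been solved, and for a one-vertex block the underlying lemma reduces to complementary slackness. \citet[Section~2]{LRSV21} themselves call this dependence unsatisfactory. They turn to noisy stable instances, for which they bound the $\ell_1$ error of the LP but do not obtain persistency at given vertices.

In this paper we remove the dependence. We leave the block inside the instance and perturb only edge weights. We call a block \emph{intrinsically stable} if its MAP labels do not change when weights inside it drop by at most half and other weights drop by any amount. Labels outside the block may change freely. We show the following:
\begin{itemize}
\item The LP is persistent on every intrinsically stable block. This result and the main theorem of \citet{LSV19} are the two extreme cases of one theorem (Theorem~\ref{thm:main}).
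\item Outside the block, the LP uses only labels that occur in MAP solutions of the perturbed instances (Corollary~\ref{cor:support}).
\item Some intrinsically stable blocks can be found with minimum cuts, but certifying the labels of all of them is NP-hard (Section~\ref{sec:finding}).
\item We determine exactly which ranges of perturbation inside, across and outside a block imply persistency (Theorem~\ref{thm:sharp}). We also show that weak stability, under which $\alpha$-expansion succeeds \citep{LSV18}, does not imply persistency for any finite parameters (Theorem~\ref{thm:weak}).
\end{itemize}
Persistency on a block can therefore be explained by the behavior of integer solutions alone, and we know how much stability such an explanation needs.

\section{BACKGROUND}

\subsection{MAP Inference and the Pairwise LP}

An instance $(G,\theta,w,L)$ has a graph $G=(V,E)$, a set $L$ of $k$ labels, real node costs $\theta_u(i)$ and weights $w_{uv}\ge0$. A \emph{MAP solution} is a labeling $f:V\to L$ that minimizes
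\[
Q(f)=\sum_{u\in V}\theta_u(f(u))+\sum_{uv\in E}w_{uv}\,[f(u)\ne f(v)].
\]
We say that $f$ \emph{cuts} $uv$ if $f(u)\neq f(v)$. For $A\subseteq V$, let $E_A$ be the set of edges with both endpoints in $A$, and $\partial A$ the set with exactly one. Let $Q_A$ be the objective of the instance induced on $A$. We write $Q_A(\alpha)=\sum_{u\in A}\theta_u(\alpha)$ for its value on the constant labeling $\alpha$, and $w(D)$ for the total weight of an edge set $D$.

The pairwise LP \citep{WJ08} has a distribution $x_u$ on $L$ for each vertex and a coupling $x_{uv}$ of $x_u$ and $x_v$ for each edge. Choosing the couplings optimally leaves the objective of \citet{KT02}:
\begin{equation}\label{eq:lp}
Q(x)=\sum_{u,i}\theta_u(i)x_u(i)+\sum_{uv\in E}w_{uv}\,d_{uv}(x),\qquad
d_{uv}(x)=1-\sum_i\min\{x_u(i),x_v(i)\}.
\end{equation}
Here $d_{uv}(x)$ is the total variation distance between $x_u$ and $x_v$. An \emph{LP solution} is a minimizer of \eqref{eq:lp}. We identify labelings with integral points. An LP solution $x$ is \emph{persistent} on $S$ if $x|_S=g|_S$ for a MAP solution $g$.

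In examples we list the \emph{allowed} labels of each vertex. Allowed labels cost zero unless stated otherwise. The other labels have a finite cost so large that they play no role in the LP or in any perturbation considered.

\subsection{Stability}

Stability was introduced for Max Cut by \citet{BL12}. It was applied to the LP relaxation of Multiway Cut by \citet{MMV14} and \citet{AMM17}. For Potts models, $w'$ is a \emph{$(\beta,\gamma)$-perturbation} if $w/\beta\le w'\le\gamma w$. We write $Q'$ for a perturbed objective.

An instance is \emph{$(\beta,\gamma)$-stable} with solution $g$ if $Q'(h)>Q'(g)$ for every such $w'$ and every $h\ne g$. It is \emph{$(\beta,\gamma)$-expansion stable} if this holds for the expansions $h\neq g$ of $g$, that is, the labelings obtained by switching a set of vertices to one common label.

\begin{theorem}[\citealp{LSV18,LRSV21}]\label{thm:global}
If an instance is $(2,1)$-stable, or just $(2,1)$-expansion stable, with MAP solution $g$, then $g$ is the only LP solution.
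\end{theorem}

To state the block version, fix $R\subseteq V$ and take real numbers $\delta_{uv}(i)$ and $\delta_{vu}(i)$ for each $uv\in\partial R$ and $i\in L$. Put $\theta^\delta_u(i)=\theta_u(i)+\sum_{v:uv\in\partial R}\delta_{uv}(i)$. The \emph{restricted instance} $\mathcal I(R,\delta)$ is the instance induced on $R$ with node costs $\theta^\delta$, and $Q^\delta_R$ is its objective. The \emph{block dual} for $R$ maximizes
\begin{equation}\label{eq:dual}
\min_xQ_R^\delta(x)+\min_xQ_{V\setminus R}^\delta(x)+\sum_{uv\in\partial R}\min_{i,j}\big(w_{uv}[i\ne j]-\delta_{uv}(i)-\delta_{vu}(j)\big)
\end{equation}
over $\delta$, where $x$ ranges over fractional points. This is a Lagrangian dual of the pairwise LP, so the two have the same value.

\begin{theorem}[\citealp{LSV19}, Theorem 2]\label{thm:old}
Let $g$ be a MAP solution and let $\delta^*$ solve the block dual for $S$. Suppose that the instance induced on $S$ is $(2,1)$-stable with solution $g|_S$ for all node costs $\theta'$ with $|\theta'-\theta|\le|\theta^{\delta^*}-\theta|$ entrywise. Then every LP solution is persistent on $S$.
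\end{theorem}

\section{BLOCK STABILITY WITHOUT DUAL VARIABLES}\label{sec:main}

One cannot simply put $\delta^*=0$ in Theorem~\ref{thm:old}, because the rest of the instance does affect the block \citep[Appendix A.2]{LSV19}. We account for that effect by perturbing the rest of the instance too. Proofs omitted from this section are in Appendix~\ref{app:theory}.

\begin{itheorem}[see Theorem~\ref{thm:main}]
Suppose that the MAP labels on a block $S$ are unaffected by weakening edges inside $S$ by up to half, and by weakening or deleting any other edges. Then the LP is persistent on $S$.
\end{itheorem}

\begin{definition}[$S$-perturbation]
Weights $w'$ are an \emph{$S$-perturbation} if $w/2\le w'\le w$ on $E_S$ and $0\le w'\le w$ on $E\setminus E_S$.
\end{definition}

\begin{definition}[Intrinsically stable block]\label{def:stable}
A block $S$ is \emph{intrinsically stable} with labeling $g_S:S\to L$ if every MAP solution of every $S$-perturbation equals $g_S$ on $S$.

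For a label $\alpha$, let $\mathcal H_\alpha$ be the set of $h:V\to L$ with $h(u)\in\{g_S(u),\alpha\}$ for all $u\in S$. The block is \emph{intrinsically expansion stable} if, for every $S$-perturbation and every $\alpha$, every minimizer of $Q'$ over $\mathcal H_\alpha$ equals $g_S$ on $S$.
\end{definition}

The first condition implies the second, because $\mathcal H_\alpha$ then contains a global minimizer of $Q'$. An $(S\cup T)$-perturbation is both an $S$-perturbation and a $T$-perturbation. Hence unions of intrinsically stable blocks are intrinsically stable, and each instance has a unique largest one.

The proofs of Theorem~\ref{thm:global} round an LP solution and compare the result with $g$. That comparison fails here, since the LP may beat every labeling on the unstable part of the instance. We instead improve the fractional point itself. We decompose it into level sets $A=\{u:x_u(\alpha)\ge t\}$, relabel each level set separately, and reassemble the pieces. The next definition says what we need from a level set.

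\begin{definition}[Repairable block]
Let $F=\{uv\in E_S:g_S(u)=g_S(v)\}$. A pair $(\alpha,A)$ with $\alpha\in L$ and $A\subseteq V$ is \emph{bad} if $g_S(u)\ne\alpha$ for some $u\in A\cap S$. We call $(S,g_S)$ \emph{repairable} if for every bad pair there is $f:A\to L$ that equals $g_S$ on $A\cap S$ and satisfies
\begin{equation}\label{eq:repair}
Q_A(f)<Q_A(\alpha)+\tfrac12\,w(F\cap\partial A).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:persist}
If $(S,g_S)$ is repairable, then every LP solution and every MAP solution equals $g_S$ on $S$.
\end{lemma}

\begin{lemma}\label{lem:repair}
If $S$ is intrinsically expansion stable with labeling $g_S$, then $(S,g_S)$ is repairable.
\end{lemma}

The level-set view of the LP is standard \citep{KT02,CE11}, as is proving persistency with an improving map \citep{Kov03,She14}. Those maps substitute labels vertex by vertex. In ours, the new label of a vertex depends on the whole level set.

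\begin{theorem}\label{thm:main}
Consider an instance $(G,\theta,w,L)$, a block $S\subseteq V$ and a labeling $g_S:S\to L$.
\begin{enumerate}
\item[(a)] If $S$ is intrinsically stable, or just intrinsically expansion stable, with labeling $g_S$, then every LP solution and every MAP solution equals $g_S$ on $S$. In particular, the LP is persistent on $S$.
\item[(b)] Let $S\subseteq R\subseteq V$ and let $\delta^*$ solve the block dual for $R$. If $S$ is intrinsically expansion stable with labeling $g_S$ in $\mathcal I(R,\delta^*)$, then every LP solution of the full instance equals $g_S$ on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:repair} followed by Lemma~\ref{lem:persist}. For (b), the restriction to $R$ of an LP solution is an LP solution of $\mathcal I(R,\delta^*)$, by complementary slackness (Lemma~\ref{lem:slack}). Apply (a) to that instance.
\end{proof}

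Taking $R=S$ gives Theorem~\ref{thm:old}, with stability needed only for the costs $\theta^{\delta^*}$ and only against expansions. Enlarging $R$ moves the dual variables away from the block, and at $R=V$ there are none. Taking $S=V$ gives Theorem~\ref{thm:global}. Appendix~\ref{app:separate} shows a block that satisfies (a) but violates the hypothesis of Theorem~\ref{thm:old} for every dual solution.

The same argument controls the LP outside the block.

\begin{corollary}\label{cor:support}
Let $S$ be intrinsically stable (possibly empty), let $x$ be an LP solution and let $g$ be a MAP solution.
\begin{enumerate}
\item[(i)] For each label $\alpha$, some MAP solution of some $S$-perturbation gives the label $\alpha$ to every vertex $u$ with $x_u(\alpha)>0$.
\item[(ii)] If each MAP solution of each $S$-perturbation differs from $g$ on at most $m$ vertices, then $x$ differs from $g$ on at most $km$ vertices.
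\item[(iii)] Suppose that $g$ is the only MAP solution, and let $C$ be a component of $G-S$. If $C$ is a tree, or if the MAP solutions of $S$-perturbations together use at most two labels on $C$, then $x|_C=g|_C$.
\end{enumerate}
\end{corollary}

Part (iii) combines stability with other structure, which \citet[Appendix A.4]{LSV19} did with the help of a dual solution. The next corollary extends the curvature bound of \citet{LRSV21} from whole instances to blocks. It applies to the output of an approximate LP solver.

\begin{corollary}\label{cor:curve}
Suppose that $S$ is intrinsically expansion stable with labeling $g_S$ after $\psi>0$ is added to $\theta_u(g_S(u))$ for every $u\in S$. Then every feasible $x$ satisfies
\[
\sum_{u\in S}\big(1-x_u(g_S(u))\big)\le\frac{Q(x)-\min_{x'}Q(x')}{\psi},
\]
where the minimum is over fractional points.
\end{corollary}

Finally, edge deletions can be traded for additive perturbations of explicit size. Let $b_u$ be the total weight of the edges at $u$ that are not in $E_S$.

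\begin{corollary}\label{cor:trade}
Fix $\lambda\in[0,1]$. Suppose that every MAP solution of $(G,\theta',w',L)$ equals $g_S$ on $S$ whenever $w/2\le w'\le w$ on $E_S$, $\lambda w\le w'\le w$ elsewhere, and $\theta_u(i)-\lambda b_u\le\theta'_u(i)\le\theta_u(i)$ for all $u$ and $i$. Then every LP solution equals $g_S$ on $S$.
\end{corollary}

\section{FINDING STABLE BLOCKS}\label{sec:finding}

Theorem~\ref{thm:main} applies whether or not we know the block, but to study a given instance we would like to exhibit one. \citet{LSV19} search for their blocks with a heuristic that takes a MAP solution and a dual solution and solves integer programs. A subclass of our blocks can be found exactly with minimum cuts.

Fix any labeling $g$, such as the output of $\alpha$-expansion \citep{BVZ01}. Let $Q_S^*$ be $Q_S$ with the weights of the edges not cut by $g$ halved; this is the adversarial perturbation of \citet{LSV18}. For $B\subseteq S\setminus g^{-1}(\alpha)$, let $g^{B\to\alpha}$ be $g$ with $B$ switched to $\alpha$, and set
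\[
\Psi^S_\alpha(B)=Q_S^*(g^{B\to\alpha})-Q^*_S(g)-w(\partial B\cap\partial S).
\]
Call $S$ \emph{shielded} if $\Psi_\alpha^S(B)>0$ for every $\alpha$ and every nonempty $B$.

\medskip\noindent\textbf{Algorithm 1: \texttt{Prune}$(g)$.}
Start with $S=V$. While some $\Psi^S_\alpha$ has a nonempty minimizer $B$, replace $S$ by $S\setminus B$. Return $S$.

\begin{proposition}\label{prop:prune}
Every shielded block $S$ is intrinsically expansion stable with labeling $g|_S$. Algorithm~1 uses $O(k|V|)$ minimum cuts and returns a shielded block that contains all others.
\end{proposition}

The worst-case boundary term and the pruning scheme are adapted from \citet{Swo16}, who solve an LP in each round. We do not claim to certify more vertices than they do. Intrinsic stability itself does not assume the worst about the neighbors of the block, and this takes it beyond every efficient certificate.

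\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, on every instance, a partial labeling that extends to a MAP solution and is defined on all intrinsically stable blocks.
\end{theorem}

Thus the LP finds the correct labels on these blocks even when we cannot efficiently tell that it has. In particular, unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:main}(a) is not subsumed by the polynomial-time criteria of \citet{Kov03}, \citet{She14}, \citet{Swo16} or \citet{SSS18}. Appendix~\ref{app:alg} proves both statements of this section.

\section{COUNTEREXAMPLES}\label{sec:counter}

\citet{LSV19} were motivated by a stereo instance in which most labels survive a multiplicative perturbation. One might hope that the LP is persistent at every vertex whose label survives all $(\beta,\gamma)$-perturbations, for suitable constants. The corresponding statement for $\alpha$-expansion is true with $(\beta,\gamma)=(1,2)$, because its output is a MAP solution of such a perturbation \citep{LSV21}. For the LP it is false.

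\subsection{Ranges of Perturbation}

Fix $\ell=(\ell_{\rm in},\ell_\partial,\ell_{\rm out})\in[0,1]^3$ and $1\le\gamma<\infty$. Consider all $w'\le\gamma w$ that are at least $\ell_{\rm in}w$ on $E_S$, at least $\ell_\partial w$ on $\partial S$, and at least $\ell_{\rm out}w$ on the remaining edges. Call $S$ an \emph{$(\ell,\gamma)$-stable block} if all MAP solutions of all these instances agree on $S$.

\begin{theorem}\label{thm:sharp}
The LP is persistent on every $(\ell,\gamma)$-stable block of every instance if and only if
\[
\ell_{\rm in}\le\tfrac12\qquad\text{and}\qquad\ell_\partial=\ell_{\rm out}=0.
\]
If $\ell_\partial>0$ or $\ell_{\rm out}>0$, there are arbitrarily large three-label instances in which an $(\ell,\gamma)$-stable block omits at most three vertices, yet the only LP solution is fractional at every vertex.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a).

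\emph{Suppose that $\ell_{\rm in}>1/2$.} We add one label to the integrality gap example of \citet{KT02}. Choose $c\in(1/2,\ell_{\rm in})$ and $n$ with $(n-1)\ell_{\rm in}>nc$. Take the complete graph on $\{1,\dots,n\}$ with unit weights and labels $0,\dots,n$. Vertex $u$ allows every label except $u$, and label $0$ costs $c$. The only allowed constant labeling is $g\equiv0$, of cost $nc$. Any other labeling cuts at least $n-1$ edges, so $S=V$ is $(\ell,\gamma)$-stable. Now let $x_u$ be uniform on $\{1,\dots,n\}\setminus\{u\}$. Then $d_{uv}(x)=1/(n-1)$ on every edge, so $Q(x)=n/2<Q(g)$.

\emph{Suppose that $\ell_\partial>0$ or $\ell_{\rm out}>0$.} Take a triangle $u,v,y$ and attach leaves $z_1,\dots,z_n$ to $u$. The allowed labels are $\{1,2\}$ at $u$ and at the leaves, $\{1,3\}$ at $v$, and $\{2,3\}$ at $y$. For $W>2$, set
\[
\theta_u(2)=\tfrac12,\quad\theta_{z_j}(2)=\tfrac1{2n},\quad w_{uv}=w_{vy}=W,\quad w_{uy}=2,\quad w_{uz_j}=1.
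\]
We claim that if $0\le w'\le\gamma w$ and $w'_{uv}>2\gamma$, then every MAP solution $h$ gives label $1$ to $u$ and to all leaves. Suppose that $h(u)=2$.
\begin{itemize}
\item If $h(y)=3$, switch $u$ and the leaves to $1$. This lowers the node costs and cuts no new edge.
\item If $h(y)=2$, switch $u$, $v$ and the leaves to $1$. This uncuts $uv$, and the only newly cut edge is $uy$, of weight at most $2\gamma$.
\end{itemize}
Both moves improve $h$, so $h(u)=1$, and then the leaves have label $1$ too. If $\ell_\partial>0$, take $S=\{u,z_1,\dots,z_n\}$ and $W>2\gamma/\ell_\partial$. Otherwise take $S=\{z_1,\dots,z_n\}$ and $W>2\gamma/\ell_{\rm out}$. By the claim, $S$ is $(\ell,\gamma)$-stable.

For the LP, write $p=x_u(2)$, $q=x_y(3)$, $r=x_v(1)$ and $p_j=x_{z_j}(2)$. Leaf $j$ and its edge cost $p_j/(2n)+|p-p_j|\ge p/(2n)$, with equality only if $p_j=p$. It remains to minimize
\[
p-2\min\{p,1-q\}-W\min\{q,1-r\}-W\min\{r,1-p\}.
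\]
A minimum is at most any weighted average, so this is at least
\[
p-\big(\tfrac32p+\tfrac12(1-q)\big)-\big(\tfrac12q+(W-\tfrac12)(1-r)\big)-\big((W-\tfrac12)r+\tfrac12(1-p)\big)=-W-\tfrac12.
\]
Equality holds exactly when $p=1-q$, $q=1-r$ and $r=1-p$, that is, when $p=q=r=1/2$.
\end{proof}

\subsection{Weak Stability}

\citet{LSV18} call an instance with MAP solution $g$ \emph{$(\beta,\gamma,S)$-weakly stable} if $Q'(h)>Q'(g)$ for every $(\beta,\gamma)$-perturbation and every $h$ with $h|_S\ne g|_S$. This asks for more than the survival of the labels on $S$, since the single labeling $g$ must beat every such $h$. It is still not enough.

\begin{theorem}\label{thm:weak}
For all finite $\beta,\gamma\ge1$ there is a $(\beta,\gamma,S)$-weakly stable instance, with four vertices and four labels, in which no LP solution is persistent on $S$.
\end{theorem}

\begin{proof}
Take a cycle $a,b,c,e$ with allowed labels $\{1,2\}$, $\{1,2,3\}$, $\{3,4\}$ and $\{1,3\}$, respectively. Put $W=\beta(\gamma^2+\gamma)$, $\varepsilon=1/(2\beta)$, and
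\[
w_{ab}=W,\quad w_{bc}=\gamma,\quad w_{ce}=w_{ea}=1,\qquad\theta_a(2)=W-\varepsilon,\quad\theta_b(1)=W,\quad\theta_c(3)=\gamma.
\]
Let $S=\{a\}$ and $g=(1,1,4,1)$, so that $Q'(g)=W+w'_{bc}+w'_{ce}$.

Suppose that $h(a)=2$. Then $ea$ is cut, and $\theta_a(2)+w'_{ea}>W$. If $h(b)\ne2$, then $h$ also pays $w'_{ab}\ge\gamma^2+\gamma\ge w'_{bc}+w'_{ce}$. If $h(b)=2$, then $h$ cuts $bc$, and it either cuts $ce$ or pays $\theta_c(3)=\gamma\ge w'_{ce}$. In all cases $Q'(h)>Q'(g)$.

Now let $x$ be any point, fractional or not, with $x_a(1)=1$. Vertex $b$ and edge $ab$ together cost $W$. Vertex $c$ and edge $bc$ cost at least $\gamma$, because $d_{bc}(x)\ge x_c(4)$. The last two edges cost at least $1$ by the triangle inequality, because $x_c(1)=0$. So $Q(x)\ge W+\gamma+1=Q(g)$. Hence $g$ is a MAP solution and the instance is weakly stable.

Finally, the point that is uniform on $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,3\}$ at the four vertices costs $W+\gamma+1-\varepsilon/2$. So no LP solution has $x_a(1)=1$.
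\end{proof}

\section{DISCUSSION}

We have derived persistency on a block from a condition that mentions only edge weights and integer solutions, and we have shown that its ranges of perturbation cannot be narrowed. The proof also covers higher-order Potts potentials, where the optimal factor is the size of the clique (Appendix~\ref{app:higher}).

Our results are theoretical. We have not measured the size of intrinsically stable blocks on vision benchmarks. They may be smaller than the blocks found with a dual solution, which is the reason to keep the general form (b) of Theorem~\ref{thm:main}. Algorithm~1 would be a starting point for such a study.

Two questions remain open. Is there a comparable theorem for other metrics, such as truncated linear potentials? And if the entries of each pairwise cost table may be perturbed separately, does a factor depending only on $k$ give persistency vertex by vertex?

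\appendix
\section{Theory Details}\label{app:theory}

\subsection{Proofs of Lemmas~\ref{lem:persist} and~\ref{lem:repair}}

Fix a feasible point $x$. Give $\Omega=L\times(0,1]$ the product $\mu$ of counting measure and Lebesgue measure. For $\omega=(\alpha,t)$, put $\alpha_\omega=\alpha$ and $A_\omega=\{u:x_u(\alpha)\ge t\}$. For every vertex $u$ and every edge $uv$,
\begin{equation}\label{eq:levels}
\mu\{u\in A_\omega\}=1,\qquad\mu\{u,v\in A_\omega\}=1-d_{uv}(x),\qquad\mu\{uv\in\partial A_\omega\}=2d_{uv}(x).
\end{equation}
The first two identities follow from the definitions, and they imply the third. Also,
\begin{equation}\label{eq:nodes}
\int Q_{A_\omega}(\alpha_\omega)\,d\mu=\sum_{u,i}\theta_u(i)x_u(i).
\end{equation}

\begin{lemma}[Reassembling level sets]\label{lem:exchange}
For each $\omega$, let $f_\omega:A_\omega\to L$ be a labeling that depends only on $(\alpha_\omega,A_\omega)$. Define
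\[
x'_u(i)=\mu\{\omega:u\in A_\omega,\ f_\omega(u)=i\}.
\]
Then $x'$ is feasible, and it is integral if $x$ is. If $D$ is any set of edges on which $d_{uv}(x')=0$, then
\[
Q(x')-Q(x)\le\int\Big(Q_{A_\omega}(f_\omega)-Q_{A_\omega}(\alpha_\omega)-\tfrac12w(D\cap\partial A_\omega)\Big)\,d\mu.
\]
\end{lemma}

\begin{proof}
Feasibility is the first identity in \eqref{eq:levels}. If $x$ is integral, each vertex lies in exactly one of the pairs $(\alpha_\omega,A_\omega)$, so $x'$ is integral.

Let $c_{uv}=\mu\{u,v\in A_\omega,\ f_\omega(u)\ne f_\omega(v)\}$. By the definition of $x'$,
\begin{equation}\label{eq:pieces}
\int Q_{A_\omega}(f_\omega)\,d\mu=\sum_{u,i}\theta_u(i)x'_u(i)+\sum_{uv\in E}w_{uv}c_{uv}.
\end{equation}
Both $x'_u(i)$ and $x'_v(i)$ are at least $\mu\{u,v\in A_\omega,\ f_\omega(u)=f_\omega(v)=i\}$. Summing over $i$ and using \eqref{eq:levels} gives $1-d_{uv}(x')\ge1-d_{uv}(x)-c_{uv}$. Thus $d_{uv}(x')\le c_{uv}+d_{uv}(x)$ on every edge, while $d_{uv}(x')=0\le c_{uv}$ on $D$. With \eqref{eq:pieces},
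\[
Q(x')\le\int Q_{A_\omega}(f_\omega)\,d\mu+\sum_{uv\notin D}w_{uv}d_{uv}(x).
\]
On the other hand, \eqref{eq:nodes} and the third identity in \eqref{eq:levels} give
\[
Q(x)=\int\Big(Q_{A_\omega}(\alpha_\omega)+\tfrac12w(D\cap\partial A_\omega)\Big)\,d\mu+\sum_{uv\notin D}w_{uv}d_{uv}(x).
\]
Subtract the second display from the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Let $x$ be feasible with $x|_S\ne g_S$. Then $x_u(\alpha)>0$ for some $u\in S$ and $\alpha\ne g_S(u)$, so $(\alpha_\omega,A_\omega)$ is bad on a set of positive measure. For bad pairs, let $f_\omega$ be the labeling in \eqref{eq:repair}. For the other pairs, let $f_\omega\equiv\alpha_\omega$.

Every $f_\omega$ equals $g_S$ on $A_\omega\cap S$. Hence $x'|_S=g_S$, and Lemma~\ref{lem:exchange} applies with $D=F$. Its integrand is negative on bad pairs and nonpositive on the others, so $Q(x')<Q(x)$. Thus $x$ is not an LP solution. If $x$ is integral then so is $x'$, and $x$ is not a MAP solution.
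\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Fix a bad pair $(\alpha,A)$ and define the $S$-perturbation
\[
w'_e=\begin{cases}w_e/2&e\in F\cap\partial A,\\0&e\in\partial A\setminus E_S,\\w_e&\text{otherwise.}\end{cases}
\]
Let $h$ minimize $Q'$ over $\mathcal H_\alpha$, so that $h|_S=g_S$. Let $h^\alpha$ equal $\alpha$ on $A$ and $h$ elsewhere. Then $h^\alpha\in\mathcal H_\alpha$, and $h^\alpha|_S\ne g_S$ because the pair is bad. Therefore
\begin{equation}\label{eq:switch}
0<Q'(h^\alpha)-Q'(h)=Q_A(\alpha)-Q_A(h|_A)+\sum_{e\in\partial A}w'_e\big([h^\alpha\text{ cuts }e]-[h\text{ cuts }e]\big).
\end{equation}
In the sum, an edge of $F$ contributes at most $w_e/2$. An edge of $E_S\setminus F$ is cut by $h$, so it contributes at most $0$. Every other edge of $\partial A$ has weight $0$. Thus $f=h|_A$ satisfies \eqref{eq:repair}.
\end{proof}

Theorem~\ref{thm:main}(b) also uses the following standard fact.

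\begin{lemma}\label{lem:slack}
Let $x$ be an LP solution with optimal couplings $x_{uv}$, and let $\delta^*$ solve the block dual for $R$. Then $x|_R$ is an LP solution of $\mathcal I(R,\delta^*)$. Moreover, if $uv\in\partial R$ and $x_{uv}(i,j)>0$, then $(i,j)$ attains the minimum for $uv$ in \eqref{eq:dual}.
\end{lemma}

\begin{proof}
Since $x_{uv}$ has marginals $x_u$ and $x_v$,
\[
Q(x)=Q_R^{\delta^*}(x|_R)+Q_{V\setminus R}^{\delta^*}(x|_{V\setminus R})+\sum_{uv\in\partial R}\sum_{i,j}x_{uv}(i,j)\big(w_{uv}[i\ne j]-\delta^*_{uv}(i)-\delta^*_{vu}(j)\big).
\]
Each term is at least the corresponding minimum in \eqref{eq:dual}. The totals agree by strong duality, so each term equals its minimum.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
(i) Let $A=\{u:x_u(\alpha)>0\}$, which we may assume is nonempty. Delete the edges of $\partial A\setminus E_S$. Let $h$ be a MAP solution of this $S$-perturbation, and let $h^\alpha$ be $h$ with $A$ switched to $\alpha$. By Theorem~\ref{thm:main}, $A\cap S=g_S^{-1}(\alpha)$. Since $h|_S=g_S$, the labeling $h$ already cuts every remaining edge of $\partial A$. Hence
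\[
Q'(h^\alpha)-Q'(h)\le Q_A(\alpha)-Q_A(h|_A).
\]
The pair $(\alpha,A)$ occurs as $(\alpha_\omega,A_\omega)$ on a set of measure $t_0=\min_{u\in A}x_u(\alpha)>0$. Apply Lemma~\ref{lem:exchange} with $D=\emptyset$, with $f_\omega=h|_A$ on this set, and with $f_\omega\equiv\alpha_\omega$ elsewhere. As $x$ is optimal, $0\le t_0\,(Q_A(h|_A)-Q_A(\alpha))$. So $h^\alpha$ is also a MAP solution of the perturbation.

(ii) If $x$ differs from $g$ at $u$, then $x_u(\alpha)>0$ for some $\alpha\ne g(u)$. So $u$ is one of the at most $m$ vertices where $h^\alpha$ differs from $g$. There are $k$ choices of $\alpha$.

(iii) Both $x$ and $g$ equal $g_S$ on $S$. With these labels fixed, the edges from $C$ to $S$ become node costs on $C$. In the resulting instance on $C$, the point $x|_C$ is an LP solution and $g|_C$ is the only MAP solution.

In both cases there is a random labeling of $C$ with marginals $x|_C$ and the same expected cost as $x|_C$. On a tree, sample outward from a root using the optimal couplings. In the other case, (i) shows that $x|_C$ uses at most two labels, and we round the probability of one of them at a common uniform threshold. The expected cost is at most that of $g|_C$, so the random labeling equals $g|_C$ almost surely.
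\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Let $\hat x$ be an LP solution for the modified costs. Theorem~\ref{thm:main} gives $\hat x|_S=g_S$. Therefore
\[
Q(x)+\psi\sum_{u\in S}x_u(g_S(u))\ge Q(\hat x)+\psi|S|\ge\min_{x'}Q(x')+\psi|S|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
Repeat the proof of Lemma~\ref{lem:repair} with one change. For each $uv\in\partial A\setminus E_S$ with $u\in A$, put $w'_{uv}=\lambda w_{uv}$ and lower $\theta_u(\alpha)$ by $\lambda w_{uv}$. This edge and its change of node cost together contribute
\[
\lambda w_{uv}\big([h^\alpha\text{ cuts }uv]-[h\text{ cuts }uv]-[h(u)\ne\alpha]\big)
\]
to \eqref{eq:switch}. This is zero if $h(u)=\alpha$ and nonpositive otherwise. So $(S,g_S)$ is repairable, and Lemma~\ref{lem:persist} applies.
\end{proof}

\subsection{A block that the earlier condition misses}\label{app:separate}

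Take a triangle $a,b,c$ with allowed labels $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, and with $w_{ab}=5$ and $w_{ac}=w_{bc}=2$. Let $S=\{a,b\}$. A labeling that is not $(1,1)$ on $S$ cuts $ab$, which costs at least $5/2$ in any $S$-perturbation. It leaves at most one of $ac$ and $bc$ uncut, which saves at most $2$. So $S$ is intrinsically stable with labeling $(1,1)$.

By Theorem~\ref{thm:main}(a), the LP value is $4$, and both $(1,1,2)$ and $(1,1,3)$ are LP solutions. Let $\delta^*$ be any block dual solution for $S$. Apply Lemma~\ref{lem:slack} to $(1,1,2)$ and compare the pairs $(1,2)$ and $(2,2)$ on $ac$. This gives $\delta^*_{ac}(2)\le\delta^*_{ac}(1)-2$. In the same way, $\delta^*_{bc}(3)\le\delta^*_{bc}(1)-2$. In $\mathcal I(S,\delta^*)$ with $w'_{ab}=5/2$, the labeling $(2,3)$ then beats $(1,1)$ by at least $3/2$. So the hypothesis of Theorem~\ref{thm:old} fails for $S$, whichever dual solution is used.

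\subsection{Higher-order potentials}\label{app:higher}

In the uniform $P^n$ Potts model \citep{KKT07}, edges are replaced by cliques $C\subseteq V$ with $|C|\ge2$. A clique is cut, at cost $w_C$, if its labels are not all equal. The LP charges $w_Cd_C(x)$, where $d_C(x)=1-\sum_i\min_{u\in C}x_u(i)$. Let an $S$-perturbation satisfy $w_C/|C|\le w'_C\le w_C$ for $C\subseteq S$, and $0\le w'_C\le w_C$ otherwise.

\begin{proposition}
Theorem~\ref{thm:main}(a) holds in this model. For every $r\ge2$, it fails if the lower bound $1/r$ for cliques of size $r$ is raised.
\end{proposition}

\begin{proof}
Let $E_A$ consist of the cliques contained in $A$, and $\partial A$ of those that meet both $A$ and $V\setminus A$. Let $F$ consist of the cliques in $E_S$ not cut by $g_S$. In place of \eqref{eq:levels} we have $\mu\{C\subseteq A_\omega\}=1-d_C(x)$ and
\[
\mu\{C\in\partial A_\omega\}\le\sum_{u\in C}\mu\{u\in A_\omega,\ C\not\subseteq A_\omega\}=|C|\,d_C(x).
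\]
Replace $w_e/2$ by $w_C/|C|$ throughout. The last display in the proof of Lemma~\ref{lem:exchange} then holds with ``$\ge$'', which is the direction needed. The rest of the proofs of Lemmas~\ref{lem:persist}--\ref{lem:exchange} is unchanged.

Now raise the lower bound to $\ell\in(1/r,1]$ and choose $c\in(1/r,\ell)$. Let $S=\{a_1,\dots,a_r\}$ be a clique of weight $1$, where $a_i$ allows $\{0,i\}$. Join each $a_i$ by an edge of weight $c$ to a vertex $v$ that allows $\{1,\dots,r\}$. Using a nonzero label on $S$ costs at least $\ell$ and saves at most $c$. So every MAP solution of every perturbation is $0$ on $S$, and a persistent point costs $cr$. But the point with $x_{a_i}(i)=x_v(i)=1/r$ for all $i$ costs $1/r+c(r-1)<cr$.
\end{proof}

\section{Algorithmic Details}\label{app:alg}

\subsection{Proof of Proposition~\ref{prop:prune}}

Let $S$ be shielded, fix an $S$-perturbation, and suppose that $h\in\mathcal H_\alpha$ differs from $g$ within $S$ exactly on a nonempty set $B$. Reset $B$ to $g$. Each edge of $E_S$ that becomes uncut saves at least $w_e/2$. Each edge of $E_S$ that becomes cut, and each edge of $\partial B\cap\partial S$, costs at most $w_e$. So $Q'$ drops by at least $\Psi_\alpha^S(B)>0$. This proves the first claim.

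In the indicator variables $s_u=[u\in B]$, the function $\Psi_\alpha^S$ is a sum of linear terms, terms $\frac12w_{uv}|s_u-s_v|$ and terms $-w_{uv}s_us_v$. It is pairwise submodular, so one minimum cut finds its largest minimizer \citep{KZ04}. Each round of Algorithm~1 except the last removes a vertex, which gives the bound on the number of cuts. At the end, $\emptyset$ is the only minimizer of each $\Psi^S_\alpha$. Since $\Psi^S_\alpha(\emptyset)=0$, the output is shielded.

Finally, suppose that a shielded block $T$ is contained in the current $S$. For any $B$,
\[
\Psi_\alpha^S(B)-\Psi_\alpha^S(B\setminus T)\ge\Psi_\alpha^T(B\cap T).
\]
Indeed, the node costs and the edges of $E_T$ contribute equally to both sides. An edge $e$ from $B\cap T$ to $V\setminus T$ contributes at least $-w_e$ to the left and exactly $-w_e$ to the right. No other edge contributes. If $B$ minimizes $\Psi^S_\alpha$, the left side is nonpositive, which forces $B\cap T=\emptyset$. So no vertex of $T$ is ever removed. \qed

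\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from the problem of deciding whether a graph $H=(U,D)$ on $n$ vertices has an independent set of size $\kappa$, where $1\le\kappa\le n$. Put $K=6n+3$ and $J=\{*\}\cup D$. The labels are $0$, $\alpha$, and the elements of $J$ and of $U$. The vertices are as follows.
\begin{center}
\begin{tabular}{lll}
Vertex & Allowed labels & Nonzero costs\\\hline
$z$ & $\{0,\alpha\}$ & $\theta(\alpha)=1/4$\\
$c$ & $J\cup\{\alpha\}$ & $\theta(*)=1-2\kappa$; \ $\theta(e)=3$ for $e\in D$\\
$p_t$ for $t\in U$ & $J\cup\{\alpha,t\}$ & $\theta(*)=2$; \ $\theta(e)=-2$ for $e\ni t$; \ $\theta(t)=K-5$\\
$q_e$ for $e\in D$ & the two endpoints of $e$ & none
\end{tabular}
\end{center}
The edges are $zc$ of weight $1/2$, $cp_t$ of weight $5$ for each $t$, and $p_tq_e$ of weight $2K$ whenever $t\in e$.

For $I\subseteq U$, let $A_I=\{c\}\cup\{p_t:t\in I\}$. Then
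\[
Q_{A_I}(\alpha)=0,\qquad Q_{A_I}(*)=2(|I|-\kappa)+1,\qquad Q_{A_I}(e)=3-2|I\cap e|.
\]
If $I$ is independent and $|I|\ge\kappa$, then $Q_{A_I}(j)\ge1$ for all $j\in J$. Otherwise $Q_{A_I}(j)\le-1$ for some $j\in J$.

\emph{Suppose that $H$ has no independent set of size $\kappa$.} Let $h$ be a MAP solution for some $0\le w'\le w$, and suppose that $h(z)=\alpha$. Then $h(c)=\alpha$, or else switching $z$ to $0$ would improve $h$. Let $I=\{t:h(p_t)=\alpha\}$, and switch $A_I$ to a label $j$ with $Q_{A_I}(j)\le-1$. The only newly cut edge is $zc$, so the cost drops by at least $1/2$, a contradiction. Hence $\{z\}$ is intrinsically stable with label $0$.

\emph{Suppose that $H$ has an independent set of size $\kappa$.} Let $h$ be a MAP solution for $w$. Each $p_t$ has label $t$ or $h(c)$. Otherwise, switching it to $h(c)$ would save $5$ on $cp_t$ and raise its node cost by at most $4$.

For any labeling of this form, let $X$ be the set of $t$ such that $p_t$ has label $t$. Call the costs $\theta_{p_t}(t)$ and the edges $cp_t$ and $p_tq_e$ the \emph{main terms}. Their sum is a multiple of $K$. For given $X$, its minimum over the labels of the vertices $q_e$ is
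\[
K\big(|X|+2|D|+2\,|\{e\in D:e\cap X=\emptyset\}|\big).
\]
This is smallest exactly when $X$ is a minimum vertex cover. The sum of all other terms varies by at most $\frac34+(2\kappa+2)+4n<K$ between labelings. So for $h$, the set $I=U\setminus X$ is a maximum independent set.

If $h(c)\in J$, switching $A_I$ to $\alpha$ would cut no new edge and save at least $1$. Thus $h(c)=\alpha$, and then $h(z)=\alpha$ because $1/4<1/2$.

An algorithm as in the theorem therefore gives $z$ the label $0$ if and only if $H$ has no independent set of size $\kappa$. \qed

\end{document}
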